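# A TWO-STEP GAUSSIAN APPROXIMATION SCHEME FOR DISTRIBUTIONALLY ROBUST OPTIMIZATION AND FEEDBACK CONTROL WITH ENTROPIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributionally robust control problems whose ambiguity set is given by moment constraints and a sub-Gaussian bound on the moment generating function. We prove that every distribution in this set, once convolved with a centered normal distribution whose covariance is eight times the variance proxy, is generated in two Gaussian steps. The second step has a bounded covariance that may depend on the first. This yields a surrogate objective: the Gaussian expectation of a maximization problem over a matrix interval, which need not be concave. If the lower covariance bound is at most half the variance proxy, the surrogates with covariance factors $1/2$ and $8$ enclose the worst-case expectation of each $C^2$ function of at most exponential growth that is subharmonic in whitened coordinates. They also enclose the optimal value of jointly convex feedback control problems with linear observations and costs of at most exponential growth. The factors are independent of the dimension and of the number of stages. Two further results show sharpness. For distributions dominated in convex order by a normal one, our amount of smoothing is the exact threshold for a dimension-free martingale representation. Normal distributions alone, even with an ambiguous covariance, admit no universal factor in multistage problems.

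**Key words.** distributionally robust optimization, entropic constraints, sub-Gaussian distributions, convex order, Gaussian mixtures, feedback control, PDE-constrained optimization

**AMS subject classifications.** 49J35, 60E15, 60G44, 90C15, 90C17, 93E20

## 1. Introduction

In distributionally robust optimization (DRO), a decision is judged by its largest expected cost over an ambiguity set of probability distributions. Milz and Ulbrich [18] study PDE-constrained problems of the form

$$\min_{u\in U_{\rm ad}}\ \sup_{P\in\mathcal P}\ \mathbb E_P[\widehat J(u,\xi)], \tag{1.1}$$

where $\widehat J$ is the reduced objective function and $\xi\in\mathbb R^p$ collects the uncertain parameters. Their ambiguity set combines moment constraints with the entropic constraints of [7]:

$$\begin{aligned}\mathcal P=\{\,P:\ &\mathbb E_P[\xi]\in\mathcal E,\quad \sigma_0\bar\Sigma\preccurlyeq \mathrm{Cov}_P[\xi]\preccurlyeq\sigma_1\bar\Sigma,\\ &\ln\mathbb E_P[\exp(d^T(\xi-\mathbb E_P[\xi]))]\le(\sigma_1/2)\,d^T\bar\Sigma d\ \text{ for all } d\in\mathbb R^p\,\}.\end{aligned} \tag{1.2}$$

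Here $\bar\Sigma$ is symmetric positive definite, $0\le\sigma_0<\sigma_1$, and $\mathcal E=\{\mu:\|\bar\Sigma^{-1/2}(\mu-\bar\mu)\|_2\le\Delta\}$ with $\bar\mu\in\mathbb R^p$ and $\Delta\ge0$. We call $\sigma_1\bar\Sigma$ the variance proxy.

The inner problem in (1.1) has infinitely many variables and constraints. In [18], the function $\widehat J(u,\cdot)$ is replaced with its quadratic Taylor polynomial. The worst case is then a normal distribution, whose covariance solves a semidefinite program (SDP). The approximation error is shown to vanish as the ambiguity set shrinks.

We ask what takes the place of the normal distribution and the SDP when the ambiguity set is fixed and the cost is neither quadratic nor convex. This question also arises for linear state equations, because a nonlinear feedback law generally makes the closed-loop cost nonconvex in $\xi$.

Our answer is to move the maximization over the covariance inside a Gaussian expectation. For $f:\mathbb R^p\to\mathbb R$ and $\sigma>0$, we define

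$$\varphi_\sigma(\zeta;f)=\sup_{0\preccurlyeq\Sigma\preccurlyeq\sigma\bar\Sigma}\mathbb E_{\mathcal N(\zeta,\Sigma)}[f],\qquad \Phi_\sigma(f)=\sup_{\mu\in\mathcal E}\ \mathbb E_{\zeta\sim\mathcal N(\mu,\sigma\bar\Sigma)}[\varphi_\sigma(\zeta;f)]. \tag{1.3}$$

Both maximization problems in (1.3) are finite dimensional, and no entropic constraint appears. For quadratic $f$, the first one is, up to an additive constant, the SDP of [18] with covariance bounds $0$ and $\sigma\bar\Sigma$.

The scheme rests on an exact representation (Theorem 2.3). A random vector $X$ is dominated in convex order by a standard normal vector if and only if we can write

$$X+G'=G+A^{1/2}G'',\qquad 0\preccurlyeq A\preccurlyeq I. \tag{1.4}$$

In this identity, $G$, $G'$, $G''$ are standard normal, $A$ is a random matrix, $G'$ is independent of $X$, and $G''$ is independent of $(X,G,A)$. Arbitrary Borel functions may be applied to both sides of (1.4), so no convexity is needed to use it.

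We derive two bounds from (1.4), stated here for $\sigma_0\le\sigma_1/2$. If $f$ is twice continuously differentiable, grows at most exponentially, and satisfies the scalar inequality $\bar\Sigma\bullet\nabla^2f\ge0$, then

$$\Phi_{\sigma_1/2}(f)\le\sup_{P\in\mathcal P}\mathbb E_P[f]\le\Phi_{8\sigma_1}(f). \tag{1.5}$$

A negative lower bound on $\bar\Sigma\bullet\nabla^2f$ adds an explicit term on the right (Theorem 3.1). Next, let $\widehat J$ be jointly convex, continuous and of at most exponential growth in $\xi$. Let $\pi$ range over bounded policies whose components use prescribed linear observations of $\xi$, and write $f_\pi(\xi)=\widehat J(\pi(\xi),\xi)$. Then

$$\inf_\pi\Phi_{\sigma_1/2}(f_\pi)\le\inf_\pi\sup_{P\in\mathcal P}\mathbb E_P[f_\pi]\le\inf_\pi\Phi_{8\sigma_1}(f_\pi). \tag{1.6}$$

Gaussian smoothing turns each policy for the right-hand problem into one for the middle problem that is at least as good (Theorem 4.2). Multistage, delayed and decentralized information patterns are all covered.

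We also prove that two features of the scheme are necessary.

- If $G'$ in (1.4) is replaced with $\varepsilon G'$ for a fixed $\varepsilon<1$, then in general no number of Gaussian steps with a dimension-free total covariance suffices (Theorem 5.1).
- If the maximization over $\Sigma$ is moved outside the expectation, so that only normal distributions compete, then the upper bound in (1.6) fails with any constant in place of $8$ (Theorem 5.2).

The closest earlier results concern convex functions. Extending Talagrand's comparison theorem [21] by means of an argument of Liu [17], van Handel [23] showed that sub-Gaussian vectors are dominated in convex order by a universal multiple of a standard normal vector. Khribch and Chérief-Abdellatif [14] obtained the multiple $2\sqrt2$, which is the source of our factor $8$. Moment bounds for polynomials of sub-Gaussian vectors are given in [6, 9]. In (1.5) and (1.6), the functions $f$ and $f_\pi$ need be neither convex nor polynomial.

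Hua, Song and Tudose [13] settled Talagrand's convexity problem by writing a dominated vector as a sum of three dependent normal vectors. We use their martingale coupling and, as they do following [20], Caffarelli's theorem [5] and Itô's formula. Completing a martingale of bounded quadratic variation to a normal vector is an idea attributed to Maurey; see [10]. Our observation is that the completed vector is independent of $X$, which gives the conditional structure in (1.4). Ercan [11] constructs martingales of bounded volatility that start at the dominated law and end at the dominating one. The martingale behind (1.4) starts at a point and ends at the smoothed dominated law. It thus connects (1.2) with volatility uncertainty [8].

Semi-infinite reformulations for entropic ambiguity sets are discussed in [7, 16], and a measure discretization for DRO with PDEs in [15]. Formula (1.3) resembles the dual formulas of Wasserstein DRO [2, 12], which also average a pointwise maximization under a reference measure. For linear-quadratic control with other ambiguity sets, affine policies are known to be optimal [19, 22]. We allow control constraints and nonquadratic costs.

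**Outline.** The representation is proved in section 2. We apply it to nonconvex objective functions in section 3 and to feedback control in section 4. Section 5 contains the sharpness results, section 6 two applications, and section 7 our conclusions.

**Notation.** The Löwner order is $\preccurlyeq$, the Frobenius inner product is $\bullet$, and $[n]=\{1,\dots,n\}$. We set $\gamma=\mathcal N(0,I)$ and $\nu_\sigma=\mathcal N(0,\sigma\bar\Sigma)$, and write $*$ for convolution. For an integrable random vector $X$, the relation $X\le_{\rm cx}\nu$ means that $\mathbb E[g(X)]\le\mathbb E_\nu[g]$ for all convex $g:\mathbb R^p\to\mathbb R$. A function $f$ has *exponential growth* if $|f(\xi)|\le c\exp(c\|\xi\|_2)$ for some $c>0$. Such a Borel function is integrable under every sub-Gaussian distribution. The matrix quadratic variation of a continuous martingale $M$ is $\langle M\rangle$.

## 2. Two-Step Gaussian Representation of the Ambiguity Set

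We compare $\mathcal P$ with the following family of distributions.

**Definition 2.1.** *For $\sigma>0$, the set $\mathcal G(\sigma)$ consists of the distributions of $\zeta+\Sigma^{1/2}G''$. Here $\zeta\sim\mathcal N(\mu,\sigma\bar\Sigma)$ for some $\mu\in\mathcal E$, the random matrix $\Sigma$ satisfies $0\preccurlyeq\Sigma\preccurlyeq\sigma\bar\Sigma$ and may depend on $\zeta$, and $G''\sim\gamma$ is independent of $(\zeta,\Sigma)$.*

**Theorem 2.2.**

1. *If $P\in\mathcal P$, then $P*\nu_{8\sigma_1}\in\mathcal G(8\sigma_1)$.*
2. *If $0<s\le\min\{\sigma_1/2,\sigma_1-\sigma_0\}$ and $R\in\mathcal G(s)$, then $R*\nu_{\sigma_1-2s}\in\mathcal P$.*

The first part follows from a characterization of Gaussian convex domination.

**Theorem 2.3.** *For an integrable random vector $X$ in $\mathbb R^p$, the following are equivalent.*

1. *$X\le_{\rm cx}\gamma$.*
2. *Some probability space carries a copy of $X$, vectors $G,G''\sim\gamma$, and a random matrix $0\preccurlyeq A\preccurlyeq I$ such that $G''$ is independent of $(X,G,A)$, and*
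$$G'=G-X+A^{1/2}G''$$
*is standard normal and independent of $X$.*

The proofs use three known results.

**(F1)** [14, Thm. 1] If $\mathbb E[\exp(d^TX)]\le\exp(\|d\|_2^2/2)$ for all $d\in\mathbb R^p$, then $X\le_{\rm cx}\mathcal N(0,8I)$.

**(F2)** [13, Prop. 3.3] Let $X$ take finitely many values $x_i$ with probabilities $p_i>0$, and let $X\le_{\rm cx}\mathcal N(0,\rho^2I)$ for some $\rho\in(0,1)$. Then there are smooth, positive, log-concave functions $f_i$ with
$$\sum_ip_if_i=1,\qquad\int f_i\,d\gamma=1,\qquad\int yf_i(y)\,d\gamma(y)=x_i.$$

**(F3)** [5] A probability measure with a positive log-concave density w.r.t. $\gamma$ is the image of $\gamma$ under a $1$-Lipschitz map.

We also need one lemma.

**Lemma 2.4.** *Let $F:\mathbb R^p\to\mathbb R^p$ be $1$-Lipschitz, let $B$ be a standard Brownian motion, and let $G''\sim\gamma$ be independent of $B$. Then there is a measurable function $A$ of $B$ with $0\preccurlyeq A\preccurlyeq I$ and*
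$$F(B_1)-\mathbb E[F(B_1)]+A^{1/2}G''\sim\gamma.$$

*Proof.* Define $F_t(x)=\int F(x+\sqrt{1-t}\,y)\,d\gamma(y)$. These maps are $1$-Lipschitz, and they are smooth for $t<1$. By Itô's formula, the continuous martingale $Y_t=F_t(B_t)-F_0(0)$ equals $\int_0^tDF_s(B_s)\,dB_s$. Hence $\langle Y\rangle_1\preccurlyeq I$. We set $A=I-\langle Y\rangle_1$.

Fix $d\in\mathbb R^p$. The process $\exp(\mathrm i\,d^TY_t+\tfrac12d^T\langle Y\rangle_td)$ is a bounded local martingale, so its mean is one. Conditioning on $B$, we obtain

$$\mathbb E[\exp(\mathrm i\,d^T(Y_1+A^{1/2}G''))]=\mathbb E[\exp(\mathrm i\,d^TY_1-\tfrac12d^TAd)]=\exp(-\tfrac12\|d\|_2^2).$$

Since $Y_1=F(B_1)-\mathbb E[F(B_1)]$, the proof is complete. ∎

*Proof of Theorem 2.3.* If the second statement holds, conditioning on $X$ gives $\mathbb E[G\mid X]=X$. Jensen's inequality then yields the first statement.

For the converse, suppose first that $X$ satisfies the hypotheses of (F2). By (F3), there are $1$-Lipschitz maps $F^i$ that send $\gamma$ to $f_i\,d\gamma$. We take $X$, $B$ and $G''$ independent, and let $A^i$ be the matrix that Lemma 2.4 provides for $F^i$. On the event $\{X=x_i\}$, we define

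$$G=F^i(B_1),\qquad A=A^i.$$

The distribution of $G$ is $\sum_ip_if_i\,d\gamma=\gamma$, and $G''$ is independent of $(X,G,A)$. Since $\mathbb E[F^i(B_1)]=x_i$, Lemma 2.4 shows that the conditional distribution of $G'$ given $X=x_i$ is $\gamma$ for every $i$. Therefore $G'$ is standard normal and independent of $X$.

Now let $X\le_{\rm cx}\gamma$ be arbitrary. Choose finite $\sigma$-fields $\mathcal F_n$ that increase to the $\sigma$-field generated by $X$. For $n\ge2$, set $X_n=(1-1/n)\mathbb E[X\mid\mathcal F_n]$. Then $X_n\to X$ almost surely, and $X_n$ satisfies the hypotheses of (F2) by Jensen's inequality. Let $G_n$, $A_n$ and $G_n'$ be constructed as above.

The distributions of $(X_n,G_n,A_n)$ are tight. Along a subsequence, they converge weakly to that of a triple $(X,G,A)$ with $G\sim\gamma$ and $0\preccurlyeq A\preccurlyeq I$. We adjoin an independent $G''\sim\gamma$. The matrix square root is continuous, so $(X_n,G_n')$ converges in distribution to $(X,G')$ along this subsequence. The distribution of $(X_n,G_n')$ is a product measure with second factor $\gamma$, and hence so is the limit. ∎

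*Proof of Theorem 2.2.* Let $\xi\sim P\in\mathcal P$ have mean $\mu$, and set $C=(8\sigma_1\bar\Sigma)^{1/2}$. By (1.2) and (F1), the vector $X=C^{-1}(\xi-\mu)$ satisfies $X\le_{\rm cx}\gamma$. Theorem 2.3 gives

$$\xi+CG'=(\mu+CG)+CA^{1/2}G''.$$

The left-hand side has distribution $P*\nu_{8\sigma_1}$. Given $(G,A)$, the right-hand side is normal with mean $\zeta=\mu+CG$ and covariance $CAC\preccurlyeq8\sigma_1\bar\Sigma$. This proves the first part.

Let $R\in\mathcal G(s)$ be generated by $(\zeta,\Sigma)$, and let $\mu=\mathbb E[\zeta]$. The distribution $R*\nu_{\sigma_1-2s}$ has mean $\mu\in\mathcal E$. Its covariance is $(\sigma_1-s)\bar\Sigma+\mathbb E[\Sigma]$, which lies between $\sigma_0\bar\Sigma$ and $\sigma_1\bar\Sigma$. Its centered moment generating function at $d$ equals

$$\mathbb E[\exp(d^T(\zeta-\mu)+\tfrac12d^T\Sigma d)]\,\exp(\tfrac12(\sigma_1-2s)d^T\bar\Sigma d)\le\exp(\tfrac12\sigma_1d^T\bar\Sigma d).$$

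This proves the second part. ∎

## 3. Bounds for Nonconvex Objective Functions

We bound the inner problem of (1.1) for a fixed control $u$, writing $f=\widehat J(u,\cdot)$. The bounds pass to the optimal value of (1.1) on taking infima over $u$.

**Theorem 3.1.** *Let $f:\mathbb R^p\to\mathbb R$ be a Borel function of exponential growth.*

1. *We have $\sup_{P\in\mathcal P}\mathbb E_{P*\nu_{8\sigma_1}}[f]\le\Phi_{8\sigma_1}(f)$.*
2. *If $f$ is twice continuously differentiable and $\bar\Sigma\bullet\nabla^2f\ge-\varrho$ on $\mathbb R^p$ for some $\varrho\ge0$, then*
$$\sup_{P\in\mathcal P}\mathbb E_P[f]\le\Phi_{8\sigma_1}(f)+4\sigma_1\varrho.$$
3. *If $\sigma_0\le\sigma_1/2$, then $\Phi_{\sigma_1/2}(f)\le\sup_{P\in\mathcal P}\mathbb E_P[f]$.*

The choice $\varrho=0$ gives (1.5). The link between Theorems 2.2 and 3.1 is that worst-case expectations over $\mathcal G(\sigma)$ can be computed pointwise.

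**Lemma 3.2.** *Let $f$ be a Borel function of exponential growth, and let $\sigma>0$. Then $\varphi_\sigma(\cdot;f)$ is universally measurable and has exponential growth, and*
$$\Phi_\sigma(f)=\sup_{R\in\mathcal G(\sigma)}\mathbb E_R[f]. \tag{3.1}$$
*If $f$ is continuous, the supremum in (3.1) is attained.*

*Proof.* By Fubini's theorem, $g(\zeta,\Sigma)=\int f(\zeta+\Sigma^{1/2}y)\,d\gamma(y)$ is a Borel function. It has exponential growth in $\zeta$, uniformly for $0\preccurlyeq\Sigma\preccurlyeq\sigma\bar\Sigma$. By [1, Props. 7.47 and 7.50], its partial supremum $\varphi_\sigma(\cdot;f)$ is universally measurable, and for each $\epsilon>0$ there is a universally measurable $\epsilon$-maximizer $\Sigma_\epsilon(\zeta)$.

If $R\in\mathcal G(\sigma)$ is generated by $(\zeta,\Sigma)$, then
$$\mathbb E_R[f]=\mathbb E[g(\zeta,\Sigma)]\le\mathbb E[\varphi_\sigma(\zeta;f)].$$
For $\Sigma=\Sigma_\epsilon(\zeta)$, the gap is at most $\epsilon$. This proves (3.1).

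If $f$ is continuous, then so are $g$ and $\varphi_\sigma(\cdot;f)$, and an exact Borel maximizer exists [1, Prop. 7.33]. The outer objective function in (1.3) is continuous on the compact set $\mathcal E$, so it also has a maximizer. ∎

*Proof of Theorem 3.1.* The first part follows from (3.1) and Theorem 2.2.1. The third follows from (3.1) and Theorem 2.2.2 with $s=\sigma_1/2$.

For the second part, fix $\xi$ and define
$$g(x)=f(\xi+\bar\Sigma^{1/2}x)+\varrho\|x\|_2^2/(2p).$$
The Laplacian of $g$ is nonnegative, so $g(0)$ is at most the mean of $g$ over each sphere centered at zero. Since $\mathcal N(0,8\sigma_1I)$ is rotation invariant, we obtain

$$f(\xi)\le\int f(\xi+\eta)\,d\nu_{8\sigma_1}(\eta)+4\sigma_1\varrho.$$

It remains to integrate w.r.t. $P$ and to apply the first part. ∎

For a known mean and a Lipschitz continuous cost, the number of inner problems needed to estimate $\Phi_\sigma(f)$ does not depend on $p$.

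**Proposition 3.3.** *Let $\Delta=0$, and let $|f(\xi)-f(\xi')|\le L\|\bar\Sigma^{-1/2}(\xi-\xi')\|_2$ for all $\xi,\xi'$. If $\zeta_1,\dots,\zeta_n\sim\mathcal N(\bar\mu,\sigma\bar\Sigma)$ are independent and $\beta\in(0,1)$, then with probability at least $1-\beta$,*
$$\Big|\frac1n\sum_{i=1}^n\varphi_\sigma(\zeta_i;f)-\Phi_\sigma(f)\Big|\le L\sqrt{\frac{2\sigma\ln(2/\beta)}n}.$$

*Proof.* Convolutions and suprema preserve the Lipschitz bound. The average is therefore an $L\sqrt{\sigma/n}$-Lipschitz function of a standard normal vector in $\mathbb R^{np}$. Gaussian concentration [3, Thm. 5.6] gives the estimate. ∎

## 4. Bounds for Feedback Control Problems

We now let the control depend on observations of $\xi$. Let $U=U_1\times\dots\times U_T$ be a product of separable Hilbert spaces, and let $C_1,\dots,C_T$ be matrices with $p$ columns. We denote by $\Pi$ the set of bounded Borel maps $\pi:\mathbb R^p\to U_{\rm ad}$ whose $t$th component is a function of $C_t\xi$.

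A *multistage problem* is the special case $\xi=(\xi_1,\dots,\xi_T)$ and $C_t\xi=(\xi_1,\dots,\xi_t)$. In general, we assume no relation between the matrices $C_t$.

**Assumption 4.1.** The set $U_{\rm ad}\subset U$ is nonempty, closed and convex.

1. The function $\widehat J:U_{\rm ad}\times\mathbb R^p\to\mathbb R$ is jointly convex and continuous.
2. The functions $\widehat J(u,\cdot)$ have exponential growth, uniformly for $u$ in bounded subsets of $U_{\rm ad}$.

With $f_\pi(\xi)=\widehat J(\pi(\xi),\xi)$, we define

$$V=\inf_{\pi\in\Pi}\sup_{P\in\mathcal P}\mathbb E_P[f_\pi],\qquad W(\sigma)=\inf_{\pi\in\Pi}\Phi_\sigma(f_\pi). \tag{4.1}$$

For $\sigma\ge0$, the smoothed policy is $(K_\sigma\pi)(\xi)=\int\pi(\xi+\eta)\,d\nu_\sigma(\eta)$.

**Theorem 4.2.** *Let Assumption 4.1 hold, and set $s=\min\{\sigma_1/2,\sigma_1-\sigma_0\}$. Then*
$$W(s)\le V\le W(8\sigma_1). \tag{4.2}$$
*Moreover, for each $\pi\in\Pi$, the policy $\tilde\pi=K_{8\sigma_1}\pi$ belongs to $\Pi$ and satisfies*
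$$\sup_{P\in\mathcal P}\mathbb E_P[f_{\tilde\pi}]\le\Phi_{8\sigma_1}(f_\pi). \tag{4.3}$$

The next lemma shows that the controller can supply the convolution in Theorem 2.2 at no extra cost.

**Lemma 4.3.** *Let Assumption 4.1 hold. If $\pi\in\Pi$ and $\sigma\ge0$, then $K_\sigma\pi\in\Pi$ and*
$$f_{K_\sigma\pi}(\xi)\le\int f_\pi(\xi+\eta)\,d\nu_\sigma(\eta)\quad\text{for all }\xi\in\mathbb R^p.$$

*Proof.* The map $K_\sigma\pi$ is bounded and Borel, and its values lie in the closed convex set $U_{\rm ad}$. If $C_t\xi=C_t\xi'$, then $\pi_t(\xi+\eta)=\pi_t(\xi'+\eta)$ for all $\eta$. Hence $K_\sigma\pi\in\Pi$.

The pair $((K_\sigma\pi)(\xi),\xi)$ is the mean of $(\pi(\xi+\eta),\xi+\eta)$ under $\nu_\sigma$. Jensen's inequality gives the estimate. ∎

*Proof of Theorem 4.2.* Fix $\pi\in\Pi$. The function $f_\pi$ is Borel and has exponential growth. For $P\in\mathcal P$, Lemma 4.3 and Theorem 3.1.1 yield

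$$\mathbb E_P[f_{\tilde\pi}]\le\mathbb E_{P*\nu_{8\sigma_1}}[f_\pi]\le\Phi_{8\sigma_1}(f_\pi).$$

This proves (4.3) and the upper bound in (4.2).

Next, set $\pi'=K_{\sigma_1-2s}\pi$. For $R\in\mathcal G(s)$, Lemma 4.3 and Theorem 2.2.2 give

$$\mathbb E_R[f_{\pi'}]\le\mathbb E_{R*\nu_{\sigma_1-2s}}[f_\pi]\le\sup_{P\in\mathcal P}\mathbb E_P[f_\pi].$$

By (3.1), we conclude that $W(s)\le\Phi_s(f_{\pi'})\le\sup_{P\in\mathcal P}\mathbb E_P[f_\pi]$. Taking the infimum over $\pi$ proves the lower bound. ∎

*Remark 4.4.* By (4.2), the value $W(8\sigma_1)$ is at most the value $V$ for the parameters $(0,16\sigma_1)$ in place of $(\sigma_0,\sigma_1)$. This bounds the conservatism of the scheme in terms of the covariance.

For homogeneous problems, it also bounds the conservatism in terms of the cost. Suppose that $\sigma_0=\Delta=0$, $\bar\mu=0$, the set $U_{\rm ad}$ is a cone, and $\widehat J\ge0$ is positively homogeneous of degree $q$. Rescaling the policies then gives $V\le W(8\sigma_1)\le4^qV$.

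*Remark 4.5.* The policy $\tilde\pi$ does not depend on $\widehat J$. Thus (4.3) holds simultaneously for the objective function and for any number of constraint functions that satisfy Assumption 4.1.

## 5. Sharpness of the Scheme

We examine the amount of smoothing in Theorem 2.3, and the order of expectation and maximization in (1.3).

### 5.1. The Smoothing Threshold

If $X\le_{\rm cx}\gamma$, then $X+G'$ is distributed as the endpoint of a continuous martingale that starts at zero and has quadratic variation at most $2I$. To see this, run a Brownian motion to produce $G$, draw $A$ from its conditional distribution given $G$, and continue with a Brownian motion of covariance $A$.

For $\varepsilon\ge1$, the same holds for $X+\varepsilon G'$ with the bound $(1+\varepsilon^2)I$. For $\varepsilon<1$, no dimension-free bound exists.

**Theorem 5.1.** *Let $0\le\varepsilon<1$ and $0<a<1/2$. For all sufficiently large $p$, there is a random vector $X\le_{\rm cx}\gamma$ in $\mathbb R^p$ with the following property. If $G'\sim\gamma$ is independent of $X$, then $X+\varepsilon G'$ is not distributed as $M_1$ for any continuous martingale $(M_t)_{0\le t\le1}$ with $M_0=0$ and $\langle M\rangle_1\preccurlyeq p^aI$ almost surely.*

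The distribution of $X$ belongs to (1.2) for $\bar\mu=0$, $\bar\Sigma=I$, $\sigma_0=0$ and $\sigma_1=1$. Consequently, the smoothing factor $8$ in Theorem 2.2.1 cannot be replaced with a number below one. The proof uses the family of unit vectors constructed in Lemma A.1.

*Proof of Theorem 5.1.* Choose $\delta>0$ so small that

$$\sqrt v+4\delta\le1,\quad\text{where}\quad\theta=\varepsilon^2+2\delta,\quad v=\theta+3\delta.$$

Let $c_1,\dots,c_n$ be the unit vectors of Lemma A.1, where $n=\lceil\exp(\sqrt p)\rceil$. We define $r=\sqrt{2\ln n}$ and $h(z)=\max_ic_i^Tz$. All limits below refer to $p\to\infty$.

Let $G\sim\gamma$, and let $i^*$ be the almost surely unique index that attains $h(G)$. We set $X=\mathbb E[G\mid i^*]$, so that $X\le_{\rm cx}\gamma$, and we take $G'$ independent of $G$.

*Step 1: properties of $X$.* We have $\|c_i-c_j\|_2^2\ge2(1-\delta)$ for $i\ne j$. By the Sudakov–Fernique inequality, $\mathbb E[h(G)]$ is at least $\sqrt{1-\delta}$ times the expected maximum of $n$ independent standard normal variables. Hence $\mathbb E[h(G)]\ge(1-\delta)r$ for large $p$. Furthermore,

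$$h(X+\varepsilon G')\ge\mathbb E[h(G)\mid i^*]+\varepsilon c_{i^*}^TG'.$$

The right-hand side has mean $\mathbb E[h(G)]$. Its variance is at most $2$, since $h$ is $1$-Lipschitz. Chebyshev's inequality gives

$$\mathbb P\big(h(X+\varepsilon G')\ge(1-2\delta)r\big)\to1. \tag{5.1}$$

Let $x_i$ be the value of $X$ on $\{i^*=i\}$. Since $\mathbb E[X^TG]=\mathbb E[\|X\|_2^2]$, Jensen's inequality yields

$$\tfrac12\mathbb E[\|X\|_2^2]=\mathbb E[X^TG-\tfrac12\|X\|_2^2]\le\ln\sum_{i=1}^n\mathbb E[\exp(x_i^TG-\tfrac12\|x_i\|_2^2)]=\ln n. \tag{5.2}$$

*Step 2: few of the vectors $c_i$ receive a large variance.* Suppose that a martingale $M$ as in the statement has $M_1$ distributed as $X+\varepsilon G'$. Write $Q_t=\langle M\rangle_t$. For large $p$, (5.2) gives

$$\mathbb E[\operatorname{tr}Q_1]=\mathbb E[\|M_1\|_2^2]\le\varepsilon^2p+2\ln n\le(\theta-\delta)p.$$

By Markov's inequality, the event $\Omega_0=\{\operatorname{tr}Q_1\le\theta p\}$ has probability at least $\delta/\theta\ge\delta$.

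With the convention $\inf\emptyset=\infty$, define

$$\tau_i=\inf\{t\le1:c_i^TQ_tc_i\ge v\},\qquad E_i=\{\tau_i\le1,\ \operatorname{tr}Q_{\tau_i}\le\theta p\}.$$

On a given path, let $\tau$ be the largest $\tau_i$ for which $E_i$ occurs, if there is one. Since $Q_t$ is increasing, $c_i^TQ_\tau c_i\ge v$ for every $i$ for which $E_i$ occurs. Lemma A.1, applied to $Q_\tau$, shows that fewer than $p^3$ of these events occur. Thus $\sum_i\mathbb P(E_i)\le p^3$.

*Step 3: an upper bound on $h(M_1)$.* Consider a continuous scalar martingale that starts at zero and has quadratic variation at most $w$. It exceeds $x>0$ with probability at most $\exp(-x^2/(2w))$. Applying this bound up to the times $\tau_i$, we find

$$\mathbb P\Big(\max_ic_i^TM_{\tau_i\wedge1}\ge(\sqrt v+\delta)r\Big)\le n^{1-(\sqrt v+\delta)^2/v}\to0.$$

The event $E_i$ is determined at time $\tau_i$. Applying the same bound conditionally after $\tau_i$, with $w=p^a$, we get

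$$\sum_i\mathbb P\big(E_i\cap\{c_i^T(M_1-M_{\tau_i})\ge\delta r\}\big)\le p^3\exp(-\delta^2p^{1/2-a})\to0.$$

On $\Omega_0$, the inequality $\tau_i\le1$ implies $E_i$. Hence, with probability at least $\delta-o(1)$,
$$h(M_1)<(\sqrt v+2\delta)r\le(1-2\delta)r.$$
For large $p$, this contradicts (5.1). ∎

### 5.2. Normal Distributions Do Not Suffice

For the quadratic surrogate of [18], the worst case is normal. One might therefore hope to bound $V$ by a problem in which the policy has to withstand all normal distributions with an enlarged covariance. Each single policy would then also withstand mixtures of these distributions. Even so, no universal enlargement works.

**Theorem 5.2.** *Let $0\le\sigma_0<\sigma_1$ and $\epsilon>0$. There is a multistage problem with $\Delta=0$, $\bar\mu=0$, $\bar\Sigma=I$, a finite dimensional space $U_{\rm ad}=U$, and a function $\widehat J$ that is a maximum of finitely many linear forms, such that*
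$$V\ge\sqrt{(\sigma_1-\sigma_0)/3}\qquad\text{and}\qquad\inf_{\pi\in\Pi}\ \sup_{0\preccurlyeq\Sigma\preccurlyeq\sigma I}\mathbb E_{\mathcal N(0,\Sigma)}[f_\pi]\le\epsilon\sqrt\sigma\quad\text{for all }\sigma>0.$$

We first construct the distribution that gives the lower bound, and record its properties in Lemma 5.3.

*Labels.* Let $N\ge6$ be a multiple of three. Let $\Theta$ be the set of partitions of $[N]$ into triples, and set $m=|\Theta|$. A *label* is a partition together with one sign for each of its triples. For $\vartheta\in\Theta$ and $x\in\{\pm1\}^N$, the label $\lambda(\vartheta,x)$ consists of $\vartheta$ and the signs $\prod_{j\in S}x_j$, $S\in\vartheta$.

The sign vectors for which all these products equal one form a group $\mathcal H_\vartheta$ under componentwise multiplication. We set $k=2N/3$ and fix bijections $e_\vartheta:\{\pm1\}^k\to\mathcal H_\vartheta$. Define

$$\mathcal A=\Theta\times[k],\qquad\mathcal A_\vartheta=\mathcal A\setminus(\{\vartheta\}\times[k]),\qquad x(z)=\prod_{\vartheta\in\Theta}e_\vartheta(z(\vartheta,\cdot))\quad\text{for }z\in\{\pm1\}^{\mathcal A}.$$

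The label $\lambda(\vartheta,x(z))$ depends only on $\vartheta$ and the restriction of $z$ to $\mathcal A_\vartheta$. If this restriction is fixed and the other entries are independent uniform signs, then $x(z)$ is uniform on a coset of $\mathcal H_\vartheta$.

*The process.* The number of stages is $T=|\mathcal A_\vartheta|=(m-1)k\ge m$. We fix bijections $\iota_\vartheta:[T]\to\mathcal A_\vartheta$. Let $Z^0$ be an array of independent uniform signs indexed by $\mathcal A^T$. Let $\vartheta_1,\dots,\vartheta_T$ be uniform on $\Theta$, independent of each other and of $Z^0$.

For $t\in[T]$, $\beta\in[T]^{t-1}$, $j\in[T]$ and $\alpha=(\alpha_{t+1},\dots,\alpha_T)\in\mathcal A^{T-t}$, define

$$X_{(t,\beta,\alpha)}=x(Z^{t-1}(\beta,\cdot,\alpha)),\qquad Z^t(\beta,j,\alpha)=Z^{t-1}(\beta,\iota_{\vartheta_t}(j),\alpha).$$

Thus stage $t$ applies $x(\cdot)$ along the $t$th axis of the array. It then deletes the positions $\{\vartheta_t\}\times[k]$ on that axis.

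We call $\ell=(t,\beta,\alpha)$ a *line of stage $t$*. It *survives* if $\alpha_s\in\mathcal A_{\vartheta_s}$ for all $s>t$. Exactly $T^{T-1}$ lines of each stage survive, and hence $n=T^T$ lines in total. Finally, set $X=(X_\ell)_\ell$ and $\omega=(\vartheta_1,\dots,\vartheta_T,Z^T)$.

**Lemma 5.3.**

1. *We have $\mathbb E[\exp(d^TX)]\le\exp(3\|d\|_2^2/2)$ for all $d$.*
2. *The set $\mathcal S(\omega)$ of surviving lines is a function of $\omega$. So is the label $\lambda_\ell(\omega)=\lambda(\vartheta_t,X_\ell)$ of each surviving line $\ell$ of stage $t$.*
3. *The variable $\omega$ takes at most $\exp(2n)$ values.*

*Proof.* Let $\mathcal F^t$ be generated by $Z^t$ and $\vartheta_1,\dots,\vartheta_T$. Given $\mathcal F^t$, the entries deleted at stage $t$ are independent uniform signs. The vectors $X_\ell$ of stage $t$ are therefore conditionally independent, and each is uniform on a coset of $\mathcal H_{\vartheta_t}$.

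Such a vector consists of independent centered triples of signs. Hoeffding's lemma bounds the conditional moment generating function of stage $t$ at $d_t$ by $\exp(3\|d_t\|_2^2/2)$. All later stages are $\mathcal F^t$-measurable. Conditioning on $\mathcal F^1,\dots,\mathcal F^T$ in turn proves the first part.

Survival depends only on the partitions. If $(t,\beta,\alpha)$ survives, then all entries $Z^{t-1}(\beta,b,\alpha)$ with $b\in\mathcal A_{\vartheta_t}$ appear in $Z^T$, at positions determined by the partitions. This proves the second part.

The number of values of $\omega$ is $m^T2^n$, and $m^T\le n\le\exp(n)$. This proves the third part. ∎

*Proof of Theorem 5.2.* To each line $\ell$ of stage $t$, we assign a parameter block $\xi_\ell\in\mathbb R^N$ and a control $u_\ell$, both belonging to stage $t$. The control has one real component $u_\ell(\lambda)$ for each label $\lambda$. The weights $w_\ell=\mathbb P(\ell\text{ survives})/n$ sum to one. We define

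$$\begin{aligned}\widehat J(u,\xi)={}&\sum_\ell w_\ell\max_{x\in\{\pm1\}^N}\Big\{\frac{x^T\xi_\ell}N-\frac1m\sum_{\vartheta\in\Theta}u_\ell(\lambda(\vartheta,x))\Big\}\\&+\max_\omega\ \frac1n\sum_{\ell\in\mathcal S(\omega)}u_\ell(\lambda_\ell(\omega)),\end{aligned} \tag{5.3}$$

where the last maximum runs over all values of $\omega$. This function is a maximum of finitely many linear forms.

*Lower bound.* We use weak duality with mean-zero penalties, in the spirit of [4]. Set $\rho=\sqrt{(\sigma_1-\sigma_0)/3}$ and $\xi=\rho X+\sqrt{\sigma_0}\,G$, where $G\sim\gamma$ is independent of all other variables. By Lemma 5.3.1, the vector $\xi$ is centered and satisfies the entropic constraint in (1.2), which implies the upper covariance bound. Its covariance is also at least $\sigma_0I$. Hence its distribution belongs to $\mathcal P$.

Fix $\pi\in\Pi$ and set $u=\pi(\xi)$. For a line $\ell$ of stage $t$, the pair $(u_\ell,X_\ell)$ is independent of $(\vartheta_t,\dots,\vartheta_T)$. The survival of $\ell$ depends only on $\vartheta_{t+1},\dots,\vartheta_T$. Therefore

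$$\frac1n\,\mathbb E\big[1_{\ell\text{ survives}}\,u_\ell(\lambda(\vartheta_t,X_\ell))\big]=\frac{w_\ell}m\sum_{\vartheta\in\Theta}\mathbb E\big[u_\ell(\lambda(\vartheta,X_\ell))\big].$$

We bound the maxima in (5.3) from below by inserting $x=X_\ell$ and the realized value of $\omega$. The terms containing $u$ cancel in expectation. What remains is
$$\mathbb E[f_\pi(\xi)]\ge\sum_\ell w_\ell\,\mathbb E[X_\ell^T\xi_\ell]/N=\rho.$$

*Upper bound.* Since $\widehat J$ is positively homogeneous of degree one, it suffices to treat $\sigma=1$. Set $\delta=N^{-1/6}$, and consider the policy $u_\ell(\lambda)=g_\lambda(\xi_\ell)$, where the functions $g_\lambda$ are those of Lemma B.1. Let $\xi\sim\mathcal N(0,\Sigma)$ with $\Sigma\preccurlyeq I$. By (B.1), the first sum in (5.3) has mean at most $8\sqrt\delta$.

For each fixed $\omega$, the average in the second term of (5.3) is an odd function of $\xi$. It involves $n$ distinct blocks, so it is $3\delta/\sqrt n$-Lipschitz. By Gaussian concentration [3, Thm. 5.5], it is centered and sub-Gaussian with variance proxy $9\delta^2/n$. By Lemma 5.3.3, the maximum over $\omega$ has mean at most $(3\delta/\sqrt n)\sqrt{4n}=6\delta$.

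The expected cost is thus at most $14N^{-1/12}$ for every $\Sigma\preccurlyeq I$. This is below $\epsilon$ for large $N$. ∎

## 6. Applications

We give one PDE-constrained example for each of Theorems 3.1 and 4.2. Let $H=L^2(\mathsf D)$ for a bounded domain $\mathsf D$, and let $\mathsf R:H\to H$ be the solution operator of one implicit Euler step for the heat equation. The operators $\mathsf B$, $\mathsf E$ and $\mathsf M_j$ below are bounded and linear, and $y_0,y_d\in H$ are fixed.

### 6.1. Uncertain Reaction Coefficients

We consider open-loop control of the system

$$y_t=\mathsf R\Big(y_{t-1}+\mathsf Bu_t+\sum_j\xi_{t,j}\mathsf M_jy_{t-1}\Big),\quad t\in[T],\qquad\widehat J(u,\xi)=\tfrac12\|y_T-y_d\|_H^2+\tfrac\alpha2\|u\|_U^2,$$

where $\alpha\ge0$. The function $\widehat J(u,\cdot)$ is a polynomial of degree at most $2T$, and it is nonconvex in general.

The state $y_T$ is affine in each block $\xi_t$ separately. The diagonal blocks of $\nabla_{\xi\xi}\widehat J$ are therefore positive semidefinite. If $\bar\Sigma$ is block diagonal, it follows that $\bar\Sigma\bullet\nabla_{\xi\xi}\widehat J\ge0$. For $\sigma_0\le\sigma_1/2$, the bounds (1.5) then hold for every control. Their factors do not depend on the degree $2T$, although $\mathcal P$ allows dependence across all time steps.

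### 6.2. Constrained Feedback with Local Measurements

Now let
$$y_t=\mathsf R(y_{t-1}+\mathsf Bu_t+\mathsf E\xi_t),$$
and let $U_{\rm ad}$ be nonempty and defined by pointwise bounds. Let the cost be a continuous convex function of the states and controls with polynomial growth. An example is a tracking term plus an $L^1$ penalty for violated state constraints.

The states are affine in $(u,\xi)$, so Assumption 4.1 holds. We may split each $u_t$ into several actuators and give each one its own local or delayed linear measurements of $\xi$. Theorem 4.2 applies with the same factors for every such arrangement.

## 7. Conclusions

After Gaussian smoothing, every distribution in the entropic ambiguity set of [18] is a two-step Gaussian distribution. The resulting surrogate (1.3) encloses the distributionally robust value for the subharmonic objective functions of section 3 and the convex feedback problems of section 4. For $\sigma_0\le\sigma_1/2$, the covariance factors are $1/2$ and $8$. The smoothing level is optimal relative to the convex order, and normal distributions alone cannot replace the two-step family.

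The best constants for $\mathcal P$ remain open. Any improvement of (F1) lowers the factor $8$ throughout, and Theorem 5.1 shows that the smoothing factor is at least $1$. We make no claim that the inner problem in (1.3) can be solved efficiently in general. Numerical methods for it are a subject for further study.

## Appendix A. A Family of Unit Vectors

The following lemma is needed for Theorem 5.1.

**Lemma A.1.** *Let $0<\delta\le1/2$, $0<\theta\le1$ and $0<a<1/2$. For all sufficiently large $p$, there are $n=\lceil\exp(\sqrt p)\rceil$ unit vectors $c_i\in\mathbb R^p$ with the following properties.*

1. *We have $|c_i^Tc_j|\le\delta$ for $i\ne j$.*
2. *For each $Q$ in $\mathcal Q=\{Q:0\preccurlyeq Q\preccurlyeq p^aI,\ \operatorname{tr}Q\le\theta p\}$, fewer than $p^3$ indices satisfy $c_i^TQc_i\ge\theta+3\delta$.*

*Proof.* Draw the $c_i$ independently and uniformly from $\{\pm p^{-1/2}\}^p$. By Hoeffding's inequality, the first property fails with probability at most $n^2\exp(-\delta^2p/2)$, which tends to zero.

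Fix $Q\in\mathcal Q$ and set $\kappa=\delta p^{1-a}/2$. The eigenvalues of $2\kappa Q/p$ lie in $[0,\delta]$. On this interval, $-\ln(1-x)\le(1+\delta)x$. With an independent $G\sim\gamma$, we obtain

$$\begin{aligned}\mathbb E[\exp(\kappa c_i^TQc_i)]&=\mathbb E[\exp(\sqrt{2\kappa}\,c_i^TQ^{1/2}G)]\le\mathbb E[\exp(\kappa G^TQG/p)]\\&=\det(I-2\kappa Q/p)^{-1/2}\le\exp(\kappa(\theta+\delta)).\end{aligned}$$

Hence $\mathbb P(c_i^TQc_i\ge\theta+2\delta)\le\exp(-\kappa\delta)$. The probability that this event occurs for at least $p^3$ indices is at most $(n\exp(-\kappa\delta))^{p^3}$. Since $1-a>1/2$, this is at most $\exp(-p^3)$ for large $p$.

The set $\mathcal Q$ contains a $\delta$-net in the spectral norm with at most $(1+2p^a/\delta)^{p^2}=\exp(o(p^3))$ points. Passing from $Q$ to a nearest net point changes each $c_i^TQc_i$ by at most $\delta$. A union bound shows that the second property also fails with probability tending to zero. ∎

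## Appendix B. Recovering a Linear Form from Triple Products

We use the notation of section 5.2.

**Lemma B.1.** *Let $\delta=N^{-1/6}$. There are bounded, odd, $3\delta$-Lipschitz functions $g_\lambda:\mathbb R^N\to\mathbb R$, one for each label $\lambda$, such that for all $x\in\{\pm1\}^N$ and $y\in\mathbb R^N$,*
$$\Big|\frac{x^Ty}N-\frac1m\sum_{\vartheta\in\Theta}g_{\lambda(\vartheta,x)}(y)\Big|\le\sqrt\delta\,\Big(7+\frac{\|y\|_2^2}{4N}\Big). \tag{B.1}$$

*Proof.* Set $r=\delta^{-1/2}$, and define

$$\chi(t)=\max\{-1,\min\{1,t/r\}\},\qquad\psi(t)=\operatorname{sign}(t)\min\{|t|^{1/3},|t|/\delta^2\}.$$

For the label $\lambda$ with partition $\vartheta$ and signs $z_S$, let

$$q_\lambda(y)=\frac3N\sum_{S\in\vartheta}z_S\prod_{j\in S}\chi(y_j),\qquad g_\lambda=r\,\psi\circ q_\lambda.$$

The function $g_\lambda$ is bounded and odd. The Lipschitz constants of $q_\lambda$ and $\psi$ are at most $3\delta^3/r$ and $\delta^{-2}$, respectively. Hence $g_\lambda$ is $3\delta$-Lipschitz.

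Fix $x$ and $y$. Put $b_j=x_j\chi(y_j)\in[-1,1]$, and let $\bar b$ be the average of these numbers. Generate a uniform $\vartheta\in\Theta$ by cutting a uniform permutation of $[N]$ into consecutive triples. Then
$$q:=q_{\lambda(\vartheta,x)}(y)=\frac3N\sum_{S\in\vartheta}\prod_{j\in S}b_j.$$

A transposition changes $q$ by at most $12/N$. The martingale obtained by revealing the permutation entry by entry therefore has increments bounded by $12/N$, so $\operatorname{Var}[q]\le144/N$. Three independent uniform indices fail to be distinct with probability at most $3/N$, which gives $|\mathbb E[q]-\bar b^3|\le6/N$. Together, these bounds imply $\mathbb E[|q-\bar b^3|]\le18\delta^3$.

The real cube root differs from $\psi$ by at most $\delta$, and it satisfies $|s^{1/3}-t^{1/3}|\le2|s-t|^{1/3}$. By Jensen's inequality,

$$\mathbb E[|r\psi(q)-r\bar b|]\le r\delta\,(1+2\cdot18^{1/3})\le7\sqrt\delta.$$

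Finally, $|r\chi(t)-t|=\max\{|t|-r,0\}\le t^2/(4r)$. It follows that $|r\bar b-x^Ty/N|\le\sqrt\delta\,\|y\|_2^2/(4N)$. Adding the last two estimates gives (B.1). ∎

## References

[1] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, New York, 1978.

[2] J. Blanchet and K. Murthy, *Quantifying distributional model risk via optimal transport*, Math. Oper. Res., 44 (2019), pp. 565–600.

[3] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, Oxford, 2013.

[4] D. B. Brown, J. E. Smith, and P. Sun, *Information relaxations and duality in stochastic dynamic programs*, Oper. Res., 58 (2010), pp. 785–801.

[5] L. A. Caffarelli, *Monotonicity properties of optimal transportation and the FKG and related inequalities*, Comm. Math. Phys., 214 (2000), pp. 547–563.

[6] J. Chen and D. Sanz-Alonso, *Sharp Frobenius-norm concentration for sample moment tensors*, 2026, arXiv:2608.11084.

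[7] Z. Chen, M. Sim, and H. Xu, *Distributionally robust optimization with infinitely constrained ambiguity sets*, Oper. Res., 67 (2019), pp. 1328–1344.

[8] L. Denis, M. Hu, and S. Peng, *Function spaces and capacity related to a sublinear expectation: application to G-Brownian motion paths*, Potential Anal., 34 (2011), pp. 139–161.

[9] I. Diakonikolas, S. B. Hopkins, A. Pensia, and S. Tiegel, *SoS certifiability of subgaussian distributions and its algorithmic applications*, 2024, arXiv:2410.21194.

[10] R. Eldan and J. Lehec, *Bounding the norm of a log-concave vector via thin-shell estimates*, in Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2116, Springer, Cham, 2014, pp. 107–122.

[11] E. Ercan, *Vector balancing in convex order*, 2026, arXiv:2609.38228.

[12] R. Gao and A. J. Kleywegt, *Distributionally robust stochastic optimization with Wasserstein distance*, Math. Oper. Res., 48 (2023), pp. 603–655.

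[13] D. M. Hua, A. Song, and S. Tudose, *On Talagrand's convexity conjecture*, 2026, arXiv:2605.10908.

[14] E. M. Khribch and B.-E. Chérief-Abdellatif, *Information, estimation and the sub-Gaussian comparison theorem*, 2026, arXiv:2612.31552.

[15] D. P. Kouri, *A measure approximation for distributionally robust PDE-constrained optimization problems*, SIAM J. Numer. Anal., 55 (2017), pp. 3147–3172.

[16] D. Kuhn, S. Shafiee, and W. Wiesemann, *Distributionally robust optimization*, 2024, arXiv:2411.02549.

[17] J. Liu, *Simple and sharp generalization bounds via lifting*, 2025, arXiv:2508.18682.

[18] J. Milz and M. Ulbrich, *An approximation scheme for distributionally robust PDE-constrained optimization*, SIAM J. Control Optim., 60 (2022), pp. 1410–1435.

[19] J. Nylöf, D. Kuhn, J. Lygeros, and G. Ferrari-Trecate, *Optimality of affine policies in distributionally robust linear-quadratic control with temporally correlated noise*, 2026, arXiv:2609.27653.

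[20] A. Song, *Sum of Gaussian vectors and large sets*, 2026, arXiv:2602.22342.

[21] M. Talagrand, *Regularity of Gaussian processes*, Acta Math., 159 (1987), pp. 99–149.

[22] B. Taşkesen, D. A. Iancu, Ç. Koçyiğit, and D. Kuhn, *Distributionally robust linear quadratic control*, in Advances in Neural Information Processing Systems 36, 2023.

[23] R. van Handel, *On the subgaussian comparison theorem*, 2025, arXiv:2512.18588.
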